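\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Transfer Guarantee for CLIP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Chen, Deng, Li and Gu (ICLR 2024) says that a near-minimizer of the finite-batch CLIP loss separates the latent classes and varies little within each class. Their proof discards batches with class collisions, joins independent copies of the remaining batches, and applies a coupon-collector bound. We give a short proof that uses a single batch and rests on the concavity of the logarithm. It covers all batch sizes and class priors, with explicit constants and no logarithmic factors. It also shows that the published statement needs a correction when the batch is large and the classes are imbalanced: the factor $C_B+2$ in the separation bounds must become $C_B+\max\{2,p_{\max}/p_{\min}\}$. A matching lower bound shows that our theorem recovers the published one for every prior and batch size at which the latter is true.
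\end{abstract}

\section{Introduction}

CLIP \citep{radford} trains a similarity score to match each image in a batch with its own caption. The trained score then classifies a new image by comparing it with one prompt per class. \citet[Theorem~4.2]{chen} explained this transfer in a model with $K$ latent classes. If some score separates the classes, then any score with nearly as small a training loss has a small $K$-way softmax loss in both directions, and a small variance within classes.

Two differences between training and testing stand in the way of a proof. (1) A batch may miss some classes, while the test involves all of them. (2) A batch may repeat the class of the image, an event called a collision, so that some supposed negatives are positives. The original proof treats these separately. It keeps only the collision-free batches, and then joins enough independent copies to see every class at once. This suggests a question: \textit{can one batch, with its gaps and repetitions, be compared directly with the $K$-way test?}

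It can, in two steps. First, replace all captions of each class by one of them, chosen at random. By Jensen's inequality the expected loss does not increase, and the batch becomes a $K$-way test with random class weights. Second, move the weights outside the logarithm using
\begin{equation}\label{eq:chord}
\log(1+\lambda W)\ge\lambda\log(1+W),\qquad 0\le\lambda\le1,\quad W\ge0.
\end{equation}
The result is linear in the weights, so only the mean of each weight matters. The classes never have to appear together. Our contributions are the following.
\begin{itemize}[leftmargin=*,nosep]
\item We prove the theorem from four short lemmas. The proof uses no collision-free event, no copies of the batch, no coupon collector and no truncation threshold.
\item We obtain explicit constants for every batch size $B\ge2$. The original argument keeps the collision-free probability bounded away from zero only when $Bp_{\max}=O(1)$.
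\item We show that our separation factor is optimal up to a factor of $4$ for every prior and batch size. The same example shows that our correction to the published statement is necessary.
\end{itemize}

\medskip
\noindent\textbf{Notation.} We write $[K]=\{1,\dots,K\}$ and $w_+=\max\{w,0\}$, and $\ind(\cdot)$ is an indicator. Logarithms are natural, and $\tilde O$ suppresses logarithmic factors. All scores are bounded and measurable.

\section{Related Work}

\textbf{Theory of CLIP.} The model and the theorem studied here are due to \citet{chen}, and we know of no other proof of their theorem. We keep their overall plan, which is to measure the loss from the floor caused by collisions and to bound the excess from both sides. \citet{oko} analyze CLIP through approximate sufficient statistics. Their zero-shot guarantee has different hypotheses and concerns a classifier that aggregates several prompts per class.

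\medskip
\noindent\textbf{Contrastive learning with latent classes.} \citet{saunshi} introduced the latent-class framework and controlled collisions by the deviation within classes. \citet{ash} compared the contrastive and $K$-way losses through subadditivity and coupon collecting, the route also taken by \citet{chen}. Their factor contains a harmonic number and grows exponentially for large batches. \citet[Appendix~C]{awasthi} removed the exponential growth, again using subadditivity. \citet{bao} apply Jensen's inequality directly, at the price of an additive term that depends on the range of the scores.

\medskip
\noindent\textbf{Sources of our steps.} Replacing a group of logits by a random member of the group is a device of \citet[Section~3.1]{awasthi}, who use it to describe exact minimizers. Jensen's inequality over a random subsample, which we use for the variance, appears in \citet{burda}. Ratios of class counts appear in \citet{wang}, who bound the misclassification probability of a linear classifier by the excess over the collision floor. They also relate the contrastive loss to a softmax weighted by the prior, the effect behind our lower bound. What we add is the combination of random representatives with \eqref{eq:chord}, which controls the full softmax loss with sampled prompts, and the matching bounds on the resulting factor.

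\section{Problem Setting and Preliminaries}

\subsection{Data Distribution}

We identify each shared feature of \citet{chen} with its index and call it a class.

\begin{assumption}\label{as:ci}
The image $\xb$ and the text $\yb$ are independent given a class $z\in[K]$, where $K\ge2$ and $p_k=\PP(z=k)>0$. Their laws given $z=k$ are $\cD_{\xb|k}$ and $\cD_{\yb|k}$.
\end{assumption}

Let $p_{\min}$ and $p_{\max}$ be the smallest and largest $p_k$, and let $\rho=p_{\max}/p_{\min}$.

\subsection{Learning via Contrastive Loss}

Fix a temperature $\tau>0$ and draw $B\ge2$ independent triples $(\xb_t,\yb_t,z_t)$. Every quantity below with subscript $1$ has a counterpart with subscript $2$, defined by exchanging the roles of images and texts. The population CLIP loss of a score $f$ is $L(f)=L_1(f)+L_2(f)$, where
\[
L_1(f)=\EE\log\sum_{t\in[B]}\exp\big([f(\xb_1,\yb_t)-f(\xb_1,\yb_1)]/\tau\big).
\]
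Let $N_k=|\{t\in[B]:z_t=k\}|$ and $N=N_{z_1}$. The excess over the collision floor is
\[
\Delta_i(f)=L_i(f)-\EE\log N,\qquad i=1,2.
\]
At test time we draw $(\xb,z)$ and prompts $\tilde\yb_k\sim\cD_{\yb|k}$, $k\in[K]$, where the prompts are independent of one another and of $(\xb,z)$. The zero-shot loss and the within-class variance are
\begin{equation}\label{eq:test}
\ell_1(f)=\EE\log\sum_{k\in[K]}\exp\big([f(\xb,\tilde\yb_k)-f(\xb,\tilde\yb_z)]/\tau\big),
\qquad
V_1(f)=\EE_{(\xb,z)}\Var_{\yb|z}f(\xb,\yb).
\end{equation}

\section{Transferable Representation Learning}\label{sec:main}

The hypothesis of \citet{chen} is that one good score exists.

\begin{assumption}[$(\alpha,\beta,\gamma)$-Completeness]\label{as:complete}
For some $\alpha\in[0,1)$, $\beta\ge0$ and $\gamma>0$, a score $f^*$ with $|f^*|\le1$ has the following properties.
\begin{itemize}[leftmargin=*,nosep]
\item If $(\xb,\yb)$ and $(\xb',\yb')$ are drawn independently from any two distinct classes, then with probability at least $1-\alpha$ both $f^*(\xb,\yb')$ and $f^*(\xb',\yb)$ are at most $f^*(\xb,\yb)-\gamma$.
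\item $V_1(f^*)\le\beta$ and $V_2(f^*)\le\beta$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:ci} and~\ref{as:complete}, let $|\hat f|,|f^*|\le M$ and $L(\hat f)\le L(f^*)+\epsilon$ with $\epsilon\ge0$. Set
\begin{gather*}
\eta=\epsilon+8\tau^{-1}MB\alpha+4\tau^{-1}(\beta MB)^{1/3}+2Be^{-\gamma/\tau},\\
C_B=\frac{2}{(B-1)p_{\min}},\qquad \kappa=C_B+\max\{2,\rho\}.
\end{gather*}
Then
\begin{enumerate}[leftmargin=*,nosep]
\item $\ell_1(\hat f)+\ell_2(\hat f)\le\kappa\eta$, and in particular each of these nonnegative losses is at most $\kappa\eta$;
\item $V_1(\hat f)+V_2(\hat f)\le6M^2(C_B+2)\eta$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\begin{remark}[The published statement]\label{rem:published}
\citet{chen} state $\ell_1,\ell_2\le\epsilon'$ and $V_1+V_2\le16M^2\epsilon'$. Here $\epsilon'=(C_B'+2)\eta$ with $C_B'=\tilde O(1/(Bp_{\min}))$, and with $\tilde O(1)$ in place of our constants $8$ and $4$. Part~2 gives their variance bound for all priors and batch sizes. Part~1 gives their other two bounds with $C_B'=C_B+(\rho-2)_+$. This is at most $5/(Bp_{\min})$ when $Bp_{\max}\le1$, the condition invoked in their proof. It is at most $4/(Bp_{\min})$ for every $B$ when $\rho\le2$, which includes the uniform prior of their case study. Section~\ref{sec:lower} shows that whenever the term $(\rho-2)_+$ is too large to be absorbed, the published bounds fail.
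\end{remark}

\begin{remark}[The bound $M$]
The condition $|f^*|\le M$ is automatic for $M\ge1$, and the original proof uses it as well. It cannot be dropped. If $f^*$ ranks a negative strictly above a positive with positive probability, then $L(f^*)\to\infty$ as $\tau\to0$. The score $\hat f=0$ would then qualify with $\epsilon=0$ and arbitrarily small $M$, although $\ell_1(0)=\log K$.
\end{remark}

\section{Zero-shot Transfer}\label{sec:zero}

The zero-shot classifier ranks the classes by $\hat f(\xb,\tilde\yb_k)$. As in \citet[Corollary~5.1]{chen}, a bound on $\ell_1$ gives a bound on its error.

\begin{corollary}\label{cor:top}
In the setting of Theorem~\ref{thm:main}, the top-$r$ error is at most $\kappa\eta/\log(1+r)$.
\end{corollary}

\subsection{Large Batches Do Not Remove Class Imbalance}\label{sec:lower}

The test gives every class one prompt, while a rare class supplies only a small share of the negatives in training. Confusing a common class with a rare one is therefore cheaper in training than in the test, however large the batch is.

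\begin{theorem}\label{thm:lower}
Fix a prior $(p_k)$ and a batch size $B\ge2$. Suppose that $\ell_1(\hat f)\le\kappa'\eta$ in every instance of the hypotheses of Theorem~\ref{thm:main} with this prior and batch size, $M=1$ and $\alpha=\beta=0$. Then
\[
\kappa'\ \ge\ \frac{\rho}{1-(1-p_{\max})^{B-1}}\ \ge\ \max\{\rho,\,C_B/2\}\ \ge\ \kappa/4.
\]
\end{theorem}

\begin{remark}
For the prior $(3/4,1/4)$, every valid factor is at least $3$, whereas the published factor tends to $2$ as $B\to\infty$. So the published statement is false without a restriction on the prior or the batch size. Conversely, suppose it holds at some prior and batch size with a factor $C_B'+2$, where $C_B'\ge0$. Theorem~\ref{thm:lower} gives $\max\{2,\rho\}\le C_B'+2$, and hence
\[
\kappa\le\Big(C_B'+\frac{4}{Bp_{\min}}\Big)+2,
\]
which is again of the published form. Thus Theorem~\ref{thm:main} recovers the published theorem at every prior and batch size where that theorem holds.
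\end{remark}

\section{Conclusion}

Once one caption is chosen from each class, a CLIP batch is a zero-shot test with random weights. Concavity then reduces the transfer guarantee to the mean of a single weight. This gives a short proof and the correct dependence on the prior and the batch size.

\medskip
\noindent\textbf{Limitations and future work.} As in the original theorem, we assume exact conditional independence and draw prompts from the training distribution. Our lower bound concerns $\kappa$ only. We do not claim that the dependence of $\eta$ on $\alpha$ and $\beta$ is optimal.

\appendix

\section{Proof of Results in Section~\ref{sec:main}}\label{app:main}

We state each lemma with subscript $1$. By symmetry it also holds with subscript $2$. Assumption~\ref{as:ci} says that, given the labels $z_1,\dots,z_B$, the variables $\xb_1,\yb_1,\dots,\yb_B$ are independent, each with the law of its class. Define the weights
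\[
\theta_k=\frac{|\{t\ge2:z_t=k\}|}{\max\{N,N_k\}}\in[0,1].
\]
Thus $\theta_k=\min\{1,N_k/N\}$ for $k\ne z_1$, and $\theta_{z_1}=1-1/N$.

\begin{lemma}[Mean weight]\label{lm:weight}
For all $j,k\in[K]$, we have $\EE[\theta_k\mid z_1=j]\ge\big(C_B+\max\{2,p_j/p_k\}\big)^{-1}$.
\end{lemma}

\begin{proof}
Write $\EE'$ for expectation given $z_1=j$ and $z_2=k$, and let $m=\max\{N_j,N_k\}$. By symmetry of the indices $t\ge2$ and Jensen's inequality,
\[
\EE[\theta_k\mid z_1=j]=(B-1)p_k\,\EE'[1/m]\ge(B-1)p_k/\EE'[m].
\]
It therefore suffices to show that $\EE'[m]\le2+(B-2)\max\{p_j,2p_k\}$. For $j=k$ this holds because $\EE'[m]=2+(B-2)p_j$. For $j\ne k$, put $c=(B-2)(2p_k-p_j)_+$. Since $w_+\le2^w$ for real $w$,
\[
m\le N_j+c+2^{N_k-N_j-c},\qquad
\EE'\big[2^{N_k-N_j}\big]=(1+p_k-p_j/2)^{B-2}\le e^{c/2}\le2^c.
\]
As $\EE'[N_j]=1+(B-2)p_j$, we get $\EE'[m]\le2+(B-2)p_j+c$, which is the required bound.
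\end{proof}

In the next two lemmas we write $s_t=f(\xb_1,\yb_t)$ and $a_t=e^{s_t/\tau}$, so that
\begin{equation}\label{eq:excess}
\Delta_1(f)=\EE\log\Big(\frac1N\sum_{t\in[B]}a_t\Big)-\EE\log a_1.
\end{equation}

\begin{lemma}[Separation]\label{lm:sep}
Every score $f$ satisfies $\ell_1(f)\le\kappa\,\Delta_1(f)$. In particular, $\Delta_1(f)\ge0$.
\end{lemma}

\begin{proof}
Independently for each class $k$, let $\tilde\yb_k$ be a uniformly chosen text of that class in the batch, or a fresh draw from $\cD_{\yb|k}$ if $N_k=0$. Given the labels, $\xb_1,\tilde\yb_1,\dots,\tilde\yb_K$ are independent with laws $\cD_{\xb|z_1},\cD_{\yb|1},\dots,\cD_{\yb|K}$. Hence they form a test as in \eqref{eq:test}, and given $z_1$ they are independent of the weights $(\theta_k)$.

Put $b_k=e^{f(\xb_1,\tilde\yb_k)/\tau}$, $w_k=b_k/b_{z_1}$ and $W=\sum_{k\ne z_1}w_k$, so that $\ell_1(f)=\EE\log(1+W)$. Given the batch, $\sum_kN_kb_k$ has mean $\sum_ta_t$. Also, $b_{z_1}$ has the same law as $a_1$. Therefore
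\begin{align*}
\Delta_1(f)&\ge\EE\log\frac{\sum_kN_kb_k}{Nb_{z_1}}
\ge\EE\log\Big(1+\sum_{k\ne z_1}\theta_kw_k\Big)\\
&\ge\EE\sum_{k\ne z_1}\theta_k\,\frac{w_k}{W}\log(1+W)
\ge\frac1\kappa\,\EE\log(1+W),
\end{align*}
where the first inequality is Jensen's applied to \eqref{eq:excess}, the second uses $\theta_k\le N_k/N$, and the third is \eqref{eq:chord} with $\lambda=\sum_{k\ne z_1}\theta_kw_k/W$. The last uses the independence given $z_1$ and Lemma~\ref{lm:weight}.
\end{proof}

\begin{lemma}[Variance]\label{lm:var}
If $|f|\le M$ and $\tau\le M$, then $V_1(f)\le6M^2(C_B+2)\,\Delta_1(f)$.
\end{lemma}

\begin{proof}
Choose $r,r'$ independently and uniformly from $\{t:z_t=z_1\}$. Given the batch, $(a_r+a_{r'})/2$ has mean at most $\sum_ta_t/N$. Both $a_r$ and $a_{r'}$ have the same law as $a_1$. Therefore
\[
\Delta_1(f)\ge\EE\log\frac{a_r+a_{r'}}{2\sqrt{a_ra_{r'}}}
=\EE\log\cosh\frac{s_r-s_{r'}}{2\tau}
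\ge\frac{\EE(s_r-s_{r'})^2}{12M^2},
\]
where the first inequality is Jensen's applied to \eqref{eq:excess}, and the second uses $\tau\le M$ and $\log\cosh w\ge\log(1+w^2/2)\ge w^2/3$ for $|w|\le1$.

Given the labels and $\xb_1$, we have $r\ne r'$ with probability $\theta_{z_1}$. In that case $\yb_r,\yb_{r'}$ are independent draws from $\cD_{\yb|z_1}$. Since $\theta_{z_1}$ and $\xb_1$ are independent given $z_1$, Lemma~\ref{lm:weight} with $k=j$ yields
\[
\EE(s_r-s_{r'})^2=2\,\EE\big[\theta_{z_1}\Var_{\yb|z_1}f(\xb_1,\yb)\big]\ge\frac{2V_1(f)}{C_B+2}.\qedhere
\]
\end{proof}

Assumption~\ref{as:complete} and $|f^*|\le M$ force $\gamma\le2M$, because $\alpha<1$. We use this twice below.

\begin{lemma}[Reference score]\label{lm:ref}
$\Delta_1(f^*)\le\tau^{-1}\big[4MB\alpha+(4\beta MB)^{1/3}\big]+Be^{-\gamma/\tau}$.
\end{lemma}

\begin{proof}
Let $d_t=f^*(\xb_1,\yb_t)-f^*(\xb_1,\yb_1)$ and $D=\max\{d_t:z_t=z_1\}\in[0,2M]$. Let $\cE$ be the event that $d_t>-\gamma$ for some $t$ with $z_t\ne z_1$. Since $2M\le4M-\gamma$, every $t$ with $z_t\ne z_1$ satisfies $d_t\le4M\ind(\cE)-\gamma$. Hence
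\[
\frac1N\sum_{t\in[B]}e^{d_t/\tau}\le e^{(D+4M\ind(\cE))/\tau}\big(1+Be^{-\gamma/\tau}\big).
\]
Taking logarithms and expectations gives $\Delta_1(f^*)\le(\EE D+4M\PP(\cE))/\tau+Be^{-\gamma/\tau}$. A union bound gives $\PP(\cE)\le B\alpha$. Finally,
\[
(\EE D)^3\le\EE D^3\le2M\sum_{t\ge2}\EE\big[\ind(z_t=z_1)\,d_t^2\big]\le2MB\cdot2V_1(f^*)\le4\beta MB.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Subtract $2\,\EE\log N$ from both sides of $L(\hat f)\le L(f^*)+\epsilon$. By Lemma~\ref{lm:ref} and $2\cdot4^{1/3}\le4$,
\[
\Delta_1(\hat f)+\Delta_2(\hat f)\le\Delta_1(f^*)+\Delta_2(f^*)+\epsilon\le\eta.
\]
Lemma~\ref{lm:sep} now gives Part~1, and Lemma~\ref{lm:var} gives Part~2 when $\tau\le M$. When $\tau>M$, we have $\eta\ge2Be^{-2}>1/2$, so Part~2 follows from $V_1(\hat f)+V_2(\hat f)\le2M^2$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:zero}}

\begin{proof}[Proof of Corollary~\ref{cor:top}]
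If the true class is not among the top $r$, then at least $r$ other prompts score at least as high as $\tilde\yb_z$. The logarithm in \eqref{eq:test} is then at least $\log(1+r)$, and it is always nonnegative. Markov's inequality and Theorem~\ref{thm:main} give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $j\ne k$ with $p_j=p_{\max}$ and $p_k=p_{\min}$, and let $\xb=\yb=z$. A score is then a $K\times K$ matrix. It is an inner product of embeddings, with images sent to its rows and texts to the standard basis. Let $f^*$ be $1$ on the diagonal and $-1$ elsewhere, so that $M=1$, $\alpha=\beta=0$ and $\gamma=2$. Let $\hat f$ agree with $f^*$ except that
\[
\hat f(j,j)=0,\qquad \hat f(j,k)=-1/2.
\]
The entry $(j,k)$ lies $1/2$ below the diagonal entry of its row. Every other gap between an off-diagonal entry and the diagonal entry of its row or column is at least $1$. Put $u=e^{-1/(2\tau)}$ and $q=\EE[N_k/N_j\mid z_1=j]$. Using $\log(1+w)\le w$ for the two upper bounds, we have
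\[
\ell_1(\hat f)\ge p_j\log(1+u),\qquad
\Delta_1(\hat f)\le p_jqu+Bu^2,\qquad
\Delta_2(\hat f)\le Bu^2.
\]
Every score has $\Delta_1,\Delta_2\ge0$ by Lemma~\ref{lm:sep}. Hence $\hat f$ minimizes $L$ over all scores up to $\epsilon=p_jqu+2Bu^2$, and with this $\epsilon$ we have $\eta\le p_jqu+4Bu^2$. Letting $\tau\to0$ in $\ell_1(\hat f)\le\kappa'\eta$ gives $\kappa'\ge1/q$.

To compute $q$, let $U\sim\mathrm{Binomial}(B-2,p_j)$. By symmetry of the indices $t\ge2$,
\[
q=(B-1)p_k\,\EE\frac1{1+U}
=(B-1)p_k\int_0^1(1-p_j+p_js)^{B-2}\,ds
=\frac{1-(1-p_j)^{B-1}}{\rho}.
\]
This proves the first inequality of the theorem. The second follows from $1-(1-p_j)^{B-1}\le\min\{1,(B-1)p_j\}$, and the third from $\kappa\le C_B+2\rho$.
\end{proof}

\end{document}
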